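# APPROXIMATE KKT POINTS IN NORMED SPACES: EXISTENCE WITHOUT COMPLETENESS AND THE SHARP STABILITY CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem of Li, Yao and Zheng for normal ε-KKT points needs no completeness, and it loses a factor $1/\rho_K$ that depends on the ordering cone. We examine the limits of both features.

First, a separable Banach space has a proper dense subspace on which Ekeland's principle holds for all $C^1$ functions if and only if its dual is nonseparable. The same condition decides whether, on some proper dense subspace, all feasible smooth problems with Hilbert constraint spaces and a scalarization bounded below have normal ε-KKT points for every ε > 0. With Banach constraint spaces, this fails on every incomplete separable space.

Second, for each dually compact cone in a separable or reflexive Banach space, the factor $1/\rho_K$ is optimal if complementarity is required to be exact, or if the objective is only Gâteaux differentiable with a strongly continuous derivative. Without either change, every factor greater than 1 suffices for ε > 0.

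*2020 Mathematics Subject Classification.* 90C29, 90C31, 90C48, 46B20.

*Key words and phrases.* Vector optimization, approximate KKT point, Ekeland's principle, Asplund space, dually compact cone.

## 1. Introduction

An approximate Karush-Kuhn-Tucker (KKT) condition is useful when points satisfying it exist and when it passes to limits. Let $X,Y,Z,W$ be normed spaces, let $K\subset Y$ and $Q\subset Z$ be closed convex cones, and let $f,g,h$ map $X$ into $Y,Z,W$, respectively. We study both questions for the problem

$$(\mathcal P)\qquad K-\min f(x)\quad\text{subject to } g(x)\in -Q,\ h(x)=0.$$

Durea, Dutta and Tammer [8] proved a stability theorem for approximate KKT points of $(\mathcal P)$ in Banach spaces ordered by solid cones. Li, Yao and Zheng [11] introduced normal ε-KKT points, which may be infeasible, and relaxed both assumptions. Their spaces need not be complete, and $K$ need only be dually compact in the sense of Zheng and Ng [15]. In the limit, the tolerance ε becomes $\varepsilon/\rho_K$. Later, Börgens et al. [2] studied asymptotic KKT conditions in Banach spaces, and Mohammadi and Mordukhovich [12] obtained multiplier rules in normed spaces under metric subregularity. These two papers treat scalar objectives, for which the factor $1/\rho_K$ does not arise.

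Our first question is whether existence, like stability, can do without completeness. Existence usually comes from Ekeland's principle [9], which characterizes complete metric spaces (Weston [14], Sullivan [13]). Similarly, Borwein [3] proved that the contraction principle characterizes Banach spaces among normed spaces; see [6] for a survey. The proofs use the distance to a missing point, which need not be smooth.

In Section 3 we show that the $C^1$ form of Ekeland's principle does not imply completeness. It holds on a suitable dense hyperplane of every non-Asplund Banach space of density at most the continuum, such as $C[0,1]$, $L^1[0,1]$ or $L^\infty[0,1]$. For separable spaces, failure of the Asplund property is also necessary. We deduce a corresponding characterization for the existence of normal ε-KKT points with Hilbert constraint spaces. A counterexample with a Banach constraint space also shows that [11, Theorem 3.4] needs a completeness assumption.

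Our second question is whether $1/\rho_K$ is the right constant. In Section 4 we find the best constant for two variants to which the argument of [11] applies: exact complementarity, and Gâteaux differentiable objectives with strongly continuous derivatives. It equals $1/\rho_K$ when $Y$ is a separable or reflexive Banach space, and it can be smaller otherwise. The lower bounds are proved for each individual cone.

## 2. Preliminaries

All spaces are real, $Y$ is a Banach space, and $K\ne Y$. *Smooth* means continuously Fréchet differentiable. We write $B_X$ for the closed unit ball, $B(x,r)$ for an open ball, and $\mathfrak c$ for the cardinality of the continuum. The dual of a normed space is identified with that of its completion. With $K^+$ denoting the dual cone, put

$$\mathbb 1_{K^+}:=\{y^*\in K^+:\|y^*\|=1\},\qquad \rho_K:=\inf\{\|y^*\|:y^*\in \mathrm w^*\text{-cl}(\mathbb 1_{K^+})\}.$$

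The cone $K$ is dually compact exactly when $\rho_K>0$ [11, Lemma 2.1].

It is convenient to separate two tolerances.

**Definition 2.1.** For $\varepsilon,\delta\ge0$, let $T(\varepsilon,\delta)$ be the set of $x\in X$ for which there are $y^*\in\mathbb 1_{K^+}$, $z^*\in Q^+$ and $w^*\in W^*$ such that

$$\|y^*\circ\nabla f(x)+z^*\circ\nabla g(x)+w^*\circ\nabla h(x)\|\le\varepsilon,$$

$$\max\{d(g(x),-Q),\ \|h(x)\|,\ |\langle z^*,g(x)\rangle|\}\le\delta.$$

The *normal ε-KKT points* of [11] are the elements of $T(\varepsilon,\varepsilon)$. The elements of $T(\varepsilon,0)$ are feasible and satisfy complementarity exactly.

The weak Robinson qualification at $\bar x$ is

$$\text{(WRQ)}\qquad (0,0)\in\operatorname{int}\operatorname{cl}\big((\nabla g(\bar x),\nabla h(\bar x))(B_X)+Q\times\{0\}\big).$$

By [11, Lemma 3.1], it provides $r>0$ such that

$$r(\|z^*\|+\|w^*\|)\le\|z^*\circ\nabla g(\bar x)+w^*\circ\nabla h(\bar x)\|\quad\forall (z^*,w^*)\in Q^+\times W^*.\tag{2.1}$$

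Let $E$ be a Banach space, let $\psi:E\to\mathbb R\cup\{+\infty\}$, and let $s>0$. We call $v$ *$s$-minimal* for ψ if $\psi(v)<\infty$ and $\psi(u)\ge\psi(v)-s\|u-v\|$ for all $u\in E$.

**Fact 2.2** (Ekeland [9]). *If ψ is lower semicontinuous and bounded below and $\psi(x)<\infty$, then there is an $s$-minimal point $v$ with $\psi(v)+s\|v-x\|\le\psi(x)$.*

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. The following results can be found in [7, Chapters I and II].

**Fact 2.3.** *Let $E$ be a Banach space.*

(i) *If $E$ is Asplund, then every nonempty bounded subset of $E^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter.*

(ii) *If $E$ carries a nonzero Fréchet differentiable real function with bounded support, then $E$ is Asplund.*

(iii) *If $E^*$ is separable, then $E$ has an equivalent norm that is smooth away from the origin.*

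## 3. Existence of approximate KKT points

We study the following smooth form of Ekeland's principle. By Fact 2.2, it holds in every Banach space.

**Definition 3.1.** A normed space $X$ has *property* (SE) if the following holds. Whenever $\varphi:X\to\mathbb R$ is smooth and bounded below, $\varepsilon,r>0$, and $\varphi(x_0)<\inf\varphi+\varepsilon$, there is $x\in X$ with

$$\varphi(x)\le\inf\varphi+\varepsilon,\qquad\|x-x_0\|\le r,\qquad\|\nabla\varphi(x)\|\le\varepsilon/r.\tag{3.1}$$

Call a nonempty closed subset of a Banach space *thick* if none of its nonempty relatively open subsets lies in a finite dimensional subspace. We shall construct a hyperplane meeting all thick sets. In a non-Asplund space, the points supplied by Fact 2.2 will turn out to be too numerous for their closure to avoid it. The first lemma combines the classical constructions of Bernstein sets and of independent perfect sets.

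**Lemma 3.2.** *Let $E$ be an infinite dimensional Banach space of density at most $\mathfrak c$. Then $E$ has a dense linear hyperplane $X$ that meets every thick set. Moreover, every separable closed subset of $E$ disjoint from $X$ spans a subspace of at most countable dimension.*

*Proof.* Let $S$ be thick. We choose closed balls $B_s$, $s\in\{0,1\}^n$, by induction on $n$. At level $n$, thickness allows us to choose $2^n$ linearly independent centers in $S$, two in the interior of each ball of the preceding level. We choose positive radii at most $2^{-n}$, so small that each ball lies in its predecessor and every selection of one point from each ball of level $n$ is linearly independent. Then $\bigcap_n\bigcup_{s\in\{0,1\}^n}B_s$ is a linearly independent Cantor set contained in $S$.

Since $|E|=\mathfrak c$, the space $E$ has only $\mathfrak c$ compact subsets. List its linearly independent Cantor sets as $(C_\alpha)_{\alpha<\mathfrak c}$. Fix $e\ne0$ and choose recursively

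$$x_\alpha\in C_\alpha\setminus\operatorname{span}(\{e\}\cup\{x_\beta:\beta<\alpha\}).$$

This is possible because the removed subspace has dimension less than $\mathfrak c$. Let $X$ be the kernel of an algebraic linear functional equal to 1 at $e$ and to 0 at every $x_\alpha$. Then $X$ meets all thick sets. Closed balls are thick, so $X$ is dense.

Now let $S$ be separable, closed and disjoint from $X$. Let $O$ be the union of its relatively open subsets whose spans have at most countable dimension. By the Lindelöf property, $\operatorname{span}O$ has at most countable dimension. If $U$ is open and $U\cap(S\setminus O)$ lies in a finite dimensional subspace, it follows that $U\cap S\subset O$. Thus $S\setminus O$ is either empty or thick. It misses $X$, so it is empty. □

**Lemma 3.3.** *Every non-Asplund Banach space $H$ has separable closed subspaces $H_1\subset H_0$ such that $H_1$ is not Asplund and $H_0/H_1$ is infinite dimensional.*

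*Proof.* Choose a separable closed subspace $H_0$ with nonseparable dual. Riesz's lemma gives an uncountable set $A\subset B_{H_0^*}$ with mutual distances greater than $1/2$. Fix a metric for the weak\* topology of $B_{H_0^*}$. After discarding countably many points, we may assume that all nonempty relatively weak\* open subsets of $A$ are uncountable.

Let $a\in A$ and let $G\subset H_0^*$ be finite dimensional. Only finitely many $a'\in A$ satisfy $d(a-a',G)\le1/5$. Otherwise two of the corresponding nearest points in $G$ would be within $1/10$ of each other, contrary to the separation of $A$. Hence each weak\* neighborhood of $a$ contains a point $a'\in A$ such that $\langle a-a',x\rangle>1/5$ for some $x\in B_{H_0}$ annihilated by $G$.

Take a sequence of positive integers $i(j)\le j$ in which every positive integer occurs infinitely often, and fix $a_1\in A$. At step $j$, choose $a_{j+1}\in A$ at weak\* distance less than $1/j$ from $a_{i(j)}$, and $x_j\in B_{H_0}$ annihilated by the previously chosen $g_1,\dots,g_{j-1}$, such that

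$$\langle a_{i(j)}-a_{j+1},x_j\rangle>1/5.$$

Then choose $g_j\in H_0^*\setminus\operatorname{span}\{g_1,\dots,g_{j-1}\}$ vanishing at $x_1,\dots,x_j$.

Let $H_1$ be the closed span of the $x_j$. All the $g_j$ vanish on $H_1$, so it has infinite codimension in $H_0$. Every nonempty relatively weak\* open subset of $\{a_j|_{H_1}:j\in\mathbb N\}$ has diameter greater than $1/5$. By Fact 2.3(i), $H_1$ is not Asplund. □

For a smooth function φ that is bounded below on a dense subspace $X$ of $E$, put

$$\bar\varphi(v):=\sup_{r>0}\ \inf\varphi(X\cap B(v,r)),\qquad v\in E.$$

This function is lower semicontinuous, extends φ, and has the same infimum. It may be discontinuous or infinite outside $X$. Nevertheless, it retains a form of the minimum principle known for smooth functions on non-Asplund spaces (cf. [7, Chapter III]).

**Lemma 3.4.** *Let $E$ and $X$ be as in Lemma 3.2, with $E$ not Asplund, and let $\varphi:X\to\mathbb R$ be smooth and bounded below. Let $a\in X$, let $\lambda,\gamma>0$, and let $H\subset E$ be a closed subspace of finite codimension. Then there are $b,d\in H$ with*

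$$\|b\|<\gamma,\qquad\|d\|=\lambda,\qquad\bar\varphi(a+b+d)<\varphi(a)+\gamma.$$

*Proof.* The sets

$$\Sigma_n:=\{v\in E:\operatorname{diam}\nabla\varphi(X\cap B(v,r))\ge1/n\text{ for all }r>0\}$$

are closed, and they miss $X$ because $\nabla\varphi$ is continuous. If $v\notin\bigcup_n\Sigma_n$, then $\nabla\varphi(x)$ has a limit $\ell\in E^*$ as $x\to v$ in $X$. By the mean value theorem, for each $\eta>0$ the function $\varphi-\ell$ is η-Lipschitz on $X\cap B(v,r)$ for some $r>0$. Then $\bar\varphi-\ell$ is η-Lipschitz on $B(v,r)$. Thus $\bar\varphi$ is finite near $v$ and Fréchet differentiable at $v$. In particular, it is continuous at $a$.

The space $H$ is not Asplund, so we may take $H_1\subset H_0\subset H$ from Lemma 3.3. By Lemma 3.2, the subspace

$$V:=\operatorname{span}\Big\{b\in H_0:a+b\in\bigcup_n\Sigma_n\Big\}$$

has at most countable dimension. Hence $V+H_1$ is a countable union of proper closed subspaces of $H_0$. Baire's theorem gives $b\in H_0\setminus(V+H_1)$ with $\|b\|<\gamma$ and $\bar\varphi(a+b)<\varphi(a)+\gamma/2$. The affine space $a+b+H_1$ misses every $\Sigma_n$. Therefore $\psi(d):=\bar\varphi(a+b+d)$ is Fréchet differentiable on all of $H_1$.

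Suppose that $\psi(d)\ge\varphi(a)+\gamma$ whenever $d\in H_1$ and $\|d\|=\lambda$. Take a smooth real function χ equal to 1 on $(-\infty,\varphi(a)+\gamma/2]$ and to 0 on $[\varphi(a)+3\gamma/4,\infty)$. Then $\chi\circ\psi$ equals 1 at the origin and vanishes near each point of the sphere of radius λ. Replacing it by zero outside $\lambda B_{H_1}$ gives a Fréchet differentiable function with bounded support. This contradicts Fact 2.3(ii). □

**Theorem 3.5.** *Every non-Asplund Banach space $E$ of density at most $\mathfrak c$ has a dense hyperplane with property* (SE).

*Proof.* Take $X$ from Lemma 3.2. Let $\varphi,x_0,\varepsilon,r$ be as in Definition 3.1, and put $m:=\inf\varphi$ and $t:=\varepsilon/r$. Let $C$ be the set of $v\in E$ such that

$$\bar\varphi(v)<m+\varepsilon,\qquad\|v-x_0\|<r,\qquad v\text{ is }\eta\text{-minimal for }\bar\varphi\text{ for some }\eta\in(0,t).$$

Fact 2.2, applied at $x_0$ with $(\varphi(x_0)-m)/r<s<t$, shows that $C\neq\emptyset$. By lower semicontinuity, every point of $\operatorname{cl}C$ is $t$-minimal and has value at most $m+\varepsilon$. Hence every point of $X\cap\operatorname{cl}C$ satisfies (3.1). It suffices to prove that $\operatorname{cl}C$ is thick.

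Suppose that it is not. Then there are $v\in C$, $R>0$ and a finite dimensional subspace $F$ with

$$C\cap B(v,R)\subset v+F.\tag{3.2}$$

Let $v$ be η-minimal, where $0<\eta<t$. Choose $s\in(\eta,t)$ and $\theta\in(0,1)$ with $\theta s>\eta$. There are finitely many norm one functionals $\ell_i\in E^*$ with $\max_i|\ell_i(u)|\ge\theta\|u\|$ on $F$. Let $H$ be their common kernel. For $u\in F$ and $d\in H$ we have $\|u-d\|\ge\theta\|u\|$, and so $\|d\|\le(1+1/\theta)\|u-d\|$. With $c:=(\theta s-\eta)/(1+\theta)>0$, this gives

$$s\|u-d\|-\eta\|u\|\ge c\|d\|\qquad\forall u\in F,\ d\in H.\tag{3.3}$$

Let $\lambda>0$. Choose $a\in X$ with $\|a-v\|<\lambda^2$ and $\varphi(a)<\bar\varphi(v)+\lambda^2$. Lemma 3.4 with $\gamma=\lambda^2$ yields a point $x=v+b+d$, where $b\in E$, $d\in H$ and

$$\|b\|<2\lambda^2,\qquad\|d\|=\lambda,\qquad\bar\varphi(x)<\bar\varphi(v)+2\lambda^2.$$

By Fact 2.2, there is an $s$-minimal point $v+u$ with

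$$\bar\varphi(v+u)+s\|u-b-d\|\le\bar\varphi(x).$$

Since $v$ is η-minimal, it follows that

$$s\|u-d\|-\eta\|u\|\le2(1+s)\lambda^2.\tag{3.4}$$

In particular, $(s-\eta)\|u\|\le s\lambda+2(1+s)\lambda^2$. Also $\bar\varphi(v+u)<\bar\varphi(v)+2\lambda^2$. Thus $v+u\in C\cap B(v,R)$ for all small λ, and $u\in F$ by (3.2). Now (3.3) and (3.4) give $c\lambda\le2(1+s)\lambda^2$ for all small λ, which is impossible. □

The usual quadratic penalty argument (cf. [1, 2]) turns (SE) into an existence result. No constraint qualification is needed.

**Proposition 3.6.** *Let $X$ have property* (SE), *let $Z,W$ be Hilbert spaces, and let $f,g,h$ be smooth. Suppose that $(\mathcal P)$ is feasible and that $y^*\circ f$ is bounded below on $X$ for some $y^*\in\mathbb 1_{K^+}$. Then $T(\varepsilon,\varepsilon)\ne\emptyset$ for every $\varepsilon>0$.*

*Proof.* The function $p(x):=d(g(x),-Q)^2+\|h(x)\|^2$ is smooth. For real $k>0$, put $\varphi_k:=y^*\circ f+kp$ and $m_k:=\inf\varphi_k$. The numbers $m_k$ are nondecreasing in $k$ and, by feasibility, have a finite limit as $k\to\infty$. Property (SE) gives $x_k\in X$ with $\varphi_k(x_k)\le m_k+1/k$ and $\|\nabla\varphi_k(x_k)\|\le1/k$. Since $m_{k/2}\le\varphi_k(x_k)-kp(x_k)/2$, we obtain

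$$kp(x_k)\le2(m_k-m_{k/2}+1/k)\to0.$$

Let $P$ be the metric projection onto $-Q$, and put

$$z_k^*:=2k\big(g(x_k)-Pg(x_k)\big)\in Q^+,\qquad w_k^*:=2kh(x_k).$$

Then

$$\nabla\varphi_k(x_k)=y^*\circ\nabla f(x_k)+z_k^*\circ\nabla g(x_k)+w_k^*\circ\nabla h(x_k)$$

and $\langle z_k^*,g(x_k)\rangle=2k\,d(g(x_k),-Q)^2\to0$. Hence $x_k\in T(\varepsilon,\varepsilon)$ for large $k$. □

**Theorem 3.7.** *For a separable Banach space $E$, the following statements are equivalent:*

(i) *$E^*$ is nonseparable.*

(ii) *Some proper dense subspace of $E$ has property* (SE).

(iii) *There is a proper dense subspace $X$ of $E$ on which every feasible smooth problem $(\mathcal P)$, with $Z,W$ Hilbert spaces and $y^*\circ f$ bounded below on $X$ for some $y^*\in\mathbb 1_{K^+}$, has normal ε-KKT points for all $\varepsilon>0$.*

*Proof.* Theorem 3.5 and Proposition 3.6 give (i)⇒(ii)⇒(iii). Suppose that $E^*$ is separable, and let $X$ be any proper dense subspace. Take $v\in E\setminus X$ and, by Fact 2.3(iii), an equivalent norm $|\cdot|\ge\|\cdot\|$ that is smooth away from the origin. The function $f(x):=|x-v|$ is smooth and positive on $X$. Since $\langle\nabla f(x),x-v\rangle=|x-v|$, we have $\|\nabla f(x)\|\ge1$. Thus the unconstrained scalar problem has no normal ε-KKT point for $\varepsilon<1$, and (iii) fails. □

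Arbitrary Banach constraint spaces cannot be admitted in (iii), even for problems that have a solution satisfying (WRQ).

**Proposition 3.8.** *Let $X$ be an incomplete separable normed space. There are a separable Banach space $W$ and smooth maps $f:X\to(0,\infty)$ and $h:X\to W$ such that $0$ minimizes $f$ subject to $h=0$,* (WRQ) *holds at $0$, and $T(\varepsilon,\varepsilon)=\emptyset$ for all small $\varepsilon\ge0$.*

*Proof.* Let $E$ be the completion of $X$. Choose $v\in E\setminus X$ with $\|v\|=1$, and an injective bounded operator $J:E\to\ell_2$ with $\|Jv\|=1$. Let $\pi:E\to W:=E/\mathbb Rv$ be the quotient map. The formulas

$$f(x):=\|J(x-v)\|,\qquad h(x):=\pi(x)/f(x)$$

define smooth maps on $E\setminus\{v\}$. The only feasible point in $X$ is $0$. Since $\nabla h(0)=\pi$ and $B_X$ is dense in $B_E$, (WRQ) holds there.

Let $x\in T(\varepsilon,\varepsilon)$, with multiplier $w^*$, and put $u:=(x-v)/f(x)$. Homogeneity in $x-v$ gives $\nabla f(x)u=1$ and $\nabla h(x)u=0$. Since $\|\pi u\|=\|h(x)\|\le\varepsilon$, we can write $u=sv+e$ with $\|e\|\le\varepsilon$. From $\|Ju\|=1$ we get $|s|\le1+\varepsilon\|J\|$. Hence

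$$1=\langle\nabla f(x)+w^*\circ\nabla h(x),u\rangle\le\varepsilon\|u\|\le\varepsilon(1+\varepsilon+\varepsilon\|J\|),$$

which fails for small ε. □

**Remark 3.9.** Theorem 3.4 of [11] asserts the KKT condition at weak Pareto solutions under (WRQ) in arbitrary normed spaces. Proposition 3.8 contradicts it. The proof in [11] invokes [11, Proposition 3.3], which assumes completeness. The stability theorem of [11] is not affected.

The choice of the hyperplane in Theorem 3.5 also matters. Let $J:\ell_1\to\ell_2$ be a bounded surjection, let $X_1$ be a dense hyperplane of $\ell_2$, and let $v\notin X_1$. On the dense hyperplane $J^{-1}(X_1)$ of $\ell_1$, the function $\|Jx-v\|$ is smooth and its derivative is bounded away from zero in norm. So (SE) fails there.

## 4. The sharp stability constant

In the present notation, [11, Theorem 4.3] reads as follows.

**Theorem A.** *Let $f,g,h$ be smooth, let $\rho_K>0$, and let* (WRQ) *hold at a feasible point $\bar x$. If $x_n\to\bar x$, $\varepsilon_n\to\varepsilon^+$ and $x_n\in T(\varepsilon_n,\varepsilon_n)$, then $\bar x\in T(\varepsilon/\rho_K,\varepsilon/\rho_K)$.*

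Only sequences of multipliers occur in this statement. We therefore define

$$\sigma_K:=\inf_{(y_n^*)\subset\mathbb 1_{K^+}}\ \sup\{\|y^*\|:y^*\text{ is a weak}^*\text{ cluster point of }(y_n^*)\}.$$

Clearly $\rho_K\le\sigma_K\le1$. If $Y$ is separable or reflexive, every point of the weak\* closure of $\mathbb 1_{K^+}$ is the weak\* limit of a sequence in that set, and so $\sigma_K=\rho_K$.

**Lemma 4.1.** *Every sequence in $\mathbb 1_{K^+}$ has a weak\* cluster point of norm at least $\sigma_K$.*

*Proof.* By the definition of $\sigma_K$, we can choose nested subsequences and vectors $y_k\in B_Y$ such that $\langle y_n^*,y_k\rangle>\sigma_K-1/k$ along the $k$th subsequence. Any cluster point of the diagonal subsequence has the required norm. □

Call $f$ *Gâteaux smooth* if it is Gâteaux differentiable, $\nabla f$ is locally bounded, and $x\mapsto\nabla f(x)u$ is continuous for each $u\in X$. Superposition operators on $L^2[0,1]$ generated by $C^1$ functions with bounded derivative are standard examples. The following upper bound adapts the proof of Theorem A.

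**Proposition 4.2.** *Let $g,h$ be smooth, let $f$ be Gâteaux smooth, and let* (WRQ) *hold at a feasible point $\bar x$. Suppose that $x_n\in T(\varepsilon_n,\delta_n)$ and $(x_n,\varepsilon_n,\delta_n)\to(\bar x,\varepsilon,\delta)$.*

(i) *If $\sigma_K>0$, then $\bar x\in T(\varepsilon/\sigma_K,\delta/\sigma_K)$.*

(ii) *If $f$ is smooth, then $\bar x\in T(\varepsilon',\delta')$ for all $\varepsilon'>\varepsilon$ and $\delta'>\delta$, whatever the value of $\sigma_K$.*

*Proof.* Let $(y_n^*,z_n^*,w_n^*)$ be multipliers at $x_n$. For large $n$, inequality (2.1) holds at $x_n$ with $r/2$ in place of $r$. Hence

$$\tfrac r2(\|z_n^*\|+\|w_n^*\|)\le\varepsilon_n+\|\nabla f(x_n)\|,$$

so the multipliers are bounded. Consequently,

$$\|y_n^*\circ\nabla f(x_n)+z_n^*\circ\nabla g(\bar x)+w_n^*\circ\nabla h(\bar x)\|\le\varepsilon+o(1),\qquad|\langle z_n^*,g(\bar x)\rangle|\le\delta+o(1).\tag{4.1}$$

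If $f$ is smooth, we may replace $\nabla f(x_n)$ by $\nabla f(\bar x)$ in (4.1). Taking $n$ large proves (ii).

For (i), Lemma 4.1 gives a subnet of the multipliers converging weak\* to $(y^*,z^*,w^*)\in K^+\times Q^+\times W^*$ with $\|y^*\|\ge\sigma_K$. For each $u\in B_X$ we have $\nabla f(x_n)u\to\nabla f(\bar x)u$ in norm. Evaluating the functional in (4.1) at $u$ and passing to the limit, we obtain

$$\|y^*\circ\nabla f(\bar x)+z^*\circ\nabla g(\bar x)+w^*\circ\nabla h(\bar x)\|\le\varepsilon,\qquad|\langle z^*,g(\bar x)\rangle|\le\delta.$$

Division by $\|y^*\|$ completes the proof. □

By (ii), for $\varepsilon>0$ the factor in Theorem A can be replaced by any number greater than 1. This relies on reusing the multipliers of $x_n$ at $\bar x$. We now show that nothing better than (i) holds when complementarity is exact or $f$ is only Gâteaux smooth.

**Lemma 4.3.** *Let $\theta>\sigma_K$. There are a Banach space $X_0$, a bounded operator $A:X_0\to Y$ with $A^*$ an isometry, a sequence $y_n^*\in\mathbb 1_{K^+}$, a bounded weak\* null sequence $v_n\in X_0^*$, and positive numbers $\tau_n\to0$ such that*

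$$\|A^*y_n^*+v_n\|\le\theta\quad\forall n\in\mathbb N$$

*and the subspace $D:=\{u\in X_0:\sup_n|\langle v_n,u\rangle|/\tau_n^2<\infty\}$ is dense. If $Y$ is separable, one can take $X_0=Y$.*

*Proof.* By the definition of $\sigma_K$, choose $(y_n^*)$ with $\limsup_n|\langle y_n^*,y\rangle|<\theta$ for each $y\in B_Y$. Let $X_0:=\ell_1(B_Y)$, and let $A$ send the unit vector indexed by $y$ to $y$. Then $A^*$ is an isometry into $\ell_\infty(B_Y)$.

Obtain $b_n$ by truncating the coordinates of $A^*y_n^*$ to $[-\theta,\theta]$, and put $v_n:=b_n-A^*y_n^*$. Then $\|v_n\|\le1$, and each fixed coordinate of $v_n$ is eventually zero. Hence $(v_n)$ is weak\* null. With $\tau_n:=1/n$, the subspace $D$ contains all finitely supported vectors.

If $Y$ is separable, choose instead $y_n^*\in\mathbb 1_{K^+}$ converging weak\* to some $y^*$ with $\|y^*\|\le\theta$. Let $A$ be the identity and $v_n:=y^*-y_n^*$. For a dense sequence $(u_j)$ in $B_Y$, put

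$$\tau_n^2:=\frac1n+\sum_j2^{-j}|\langle v_n,u_j\rangle|.$$

Then $\tau_n\to0$, and $D$ contains every $u_j$. □

**Theorem 4.4.** *Suppose that $\sigma_K>0$, and let $\theta>\sigma_K$. In each of the following cases there are a problem $(\mathcal P)$ on a Banach space $X$ with the given $Y$ and $K$, a feasible point $\bar x$ satisfying* (WRQ), *and points $x_n\to\bar x$ such that $x_n\in T(\varepsilon_n,0)$ and $\varepsilon_n\to\theta^+$.*

(a) *The maps $f,g,h$ are bounded and linear, and $\bar x\notin T(\varepsilon,0)$ for every $\varepsilon<1$.*

(b) *There are no constraints, $f$ is Lipschitz and Gâteaux smooth, and $\bar x\notin T(\varepsilon,\delta)$ for every $\varepsilon<1$ and $\delta\ge0$. If $\operatorname{int}K\neq\emptyset$, then $f$ can also be taken $K$-convex.*

*If $Y$ is a separable Hilbert space, then $X$ can be taken to be one as well.*

*Proof.* Take the objects of Lemma 4.3. Let $X_1:=X_0\oplus_2\ell_2$, let $(e_n)$ be the standard basis of $\ell_2$, and put

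$$\ell_n:=(v_n,\tau_ne_n)\in X_1^*,\qquad\xi_n:=(0,\tau_ne_n)\in X_1,\qquad A_1(u,t):=Au.$$

The sequence $(\ell_n)$ is bounded and weak\* null, $\xi_n\to0$, and $A_1^*$ is an isometry. Moreover,

$$\ell_n(\xi_n)=\tau_n^2,\qquad\ell_j(\xi_n)=0\ \ (j\ne n),\qquad\|A_1^*y_n^*+\ell_n\|\le\theta+\tau_n.\tag{4.2}$$

(a) Let $X=Z:=X_1\oplus_2\mathbb R$ and $W:=\{0\}$. Define

$$f(\xi,s):=A_1\xi,\qquad g(x):=-x,\qquad Q:=\{(\xi,s):\ell_n(\xi)\le\tau_n^2s\ \text{ for all }n\}.$$

Since $g$ is an isomorphism, (WRQ) holds. The points $\bar x:=(0,1)$ and $x_n:=(\xi_n,1)$ are feasible. The functional $z_n^*:=(-\ell_n,\tau_n^2)$ belongs to $Q^+$ and vanishes at $g(x_n)$. By (4.2), $x_n\in T(\theta+\tau_n+\tau_n^2,0)$.

Suppose that $z^*\in Q^+$ vanishes at $g(\bar x)$. Let $x=((u,t),s)$, where $u\in D$ and $t$ is finitely supported. Then $\ell_n(u,t)=O(\tau_n^2)$, so $\bar x\pm\lambda x\in Q$ for small $\lambda>0$. Hence $\langle z^*,x\rangle=0$. Such points $x$ are dense, and therefore $z^*=0$. As $\|y^*\circ\nabla f(\bar x)\|=1$ for every $y^*\in\mathbb 1_{K^+}$, assertion (a) follows.

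(b) We use a weak\* null sequence to separate Gâteaux from Fréchet differentiability of a convex function, an idea of Borwein and Fabian [4]. By Lemma 4.1, after passing to a subsequence there is $k\in Y$ with $c_n:=\langle y_n^*,k\rangle\ge1$ for all $n$. If $K$ has nonempty interior, choose $k$ with $k+B_Y\subset K$, which ensures the same inequality.

Let $X:=X_1$. Give $\Delta:=\{p\in\ell_1:p_n\ge0,\ \sum_np_n\le1\}$ the weak\* topology of $\ell_1=c_0^*$, in which it is compact. Define

$$\Phi(x,p):=\sum_n\frac{p_n\ell_n(x)-\tau_n^2p_n^2/2}{c_n},\qquad\varphi(x):=\max_{p\in\Delta}\Phi(x,p).$$

The function Φ is jointly continuous, because $(\ell_n)$ is bounded and weak\* null and $\tau_n\to0$. It is strictly concave in $p$. Hence the maximizer $p(x)$ is unique and, by compactness, depends continuously on $x$.

The function φ is convex and Lipschitz. The functional $\zeta(x):=\sum_np_n(x)\ell_n/c_n$ is a subgradient of φ at $x$, and ζ is bounded and norm-to-weak\* continuous. The inequalities

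$$\langle\zeta(x),d\rangle\le\frac{\varphi(x+\lambda d)-\varphi(x)}{\lambda}\le\langle\zeta(x+\lambda d),d\rangle\qquad(\lambda>0)$$

show that ζ is the Gâteaux derivative of φ.

We have $p(0)=0$. By (4.2), $p(\xi_n)$ is the $n$th unit vector. Thus $\zeta(0)=0$ and $\zeta(\xi_n)=\ell_n/c_n$.

Put $f(x):=A_1x+\varphi(x)k$. This map is Lipschitz and Gâteaux smooth, and it is $K$-convex when $k\in K$. Moreover,

$$y_n^*\circ\nabla f(\xi_n)=A_1^*y_n^*+\ell_n,\qquad\nabla f(0)=A_1.$$

By (4.2), assertion (b) holds with $x_n:=\xi_n$ and $\bar x:=0$. The last assertion of the theorem follows by taking $X_0=Y$. □

**Corollary 4.5.** *Let $\sigma_K>0$. The least factor that can replace $1/\sigma_K$ in Proposition 4.2(i) is $1/\sigma_K$ itself. This remains so for linear problems with $\delta_n=\delta=0$, and for normal ε-KKT points of unconstrained Gâteaux smooth problems. If $Y$ is separable or reflexive, this factor equals $1/\rho_K$.*

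*Proof.* Given $0<\kappa<1/\sigma_K$, choose $\theta>\sigma_K$ with $\kappa\theta<1$ and apply Theorem 4.4. □

**Remark 4.6.** The constants $\rho_K$ and $\sigma_K$ can differ, as do sequential and topological normal compactness [10]. Let $Y$ be the space of bounded, countably supported functions on an uncountable set, with the supremum norm, and let $K$ be its positive cone. The point evaluations accumulate weak\* at zero, so $\rho_K=0$. On the other hand, for any sequence in $\mathbb 1_{K^+}$ there is a countable set at whose indicator all its members take the value 1. Hence $\sigma_K=1$. Thus Proposition 4.2(i) gives stability without loss for a cone that is not dually compact, or equivalently not compactly epi-Lipschitzian (cf. [5]).

We finish with a numerical lower bound in Hilbert space.

**Example 4.7.** Let $Y=\ell_2$, and let $K$ be any closed convex cone with $K\subset K^+$. We claim that $\rho_K\le1/\sqrt2$.

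Moreau's decomposition gives $e_n=a_n-b_n$, where $a_n\in K^+$, $b_n\in K\subset K^+$ and $a_n\perp b_n$. Along a subsequence, $a_n$ and $b_n$ converge weakly to the same vector $c$. Since $\|a_n+b_n\|=1$, we have $\|c\|\le1/2$. Since $\|a_n\|^2+\|b_n\|^2=1$, one of the two sequences has norms at least $1/\sqrt2$ infinitely often. Normalizing these terms gives a sequence in $\mathbb 1_{K^+}$ with a weak cluster point of norm at most $1/\sqrt2$. This proves the claim.

For every such cone that is dually compact, the optimal factor in Corollary 4.5 is therefore at least $\sqrt2$. It equals $\sqrt2$ for the self-dual Lorentz cone $\{(t,u)\in\mathbb R\oplus_2\ell_2:\|u\|\le t\}$, whose unit vectors all satisfy $t\ge1/\sqrt2$.
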